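# Sharp Rates and Lower Bounds for Domain Adaptive Bootstrap Aggregating

Claude

*Autonomous unpublished manuscript*

**Abstract.** When class proportions change between training and test data, domain adaptive bagging tries to remove the shift by iterated nearest neighbor resampling. This article determines how accurately it can do so, for two overlapping classes, training and test samples of size $n$, and one neighbor in the sampler. We work under a smoothness condition that covers univariate normal densities and positive $C^2$ densities on a cube of dimension at most four. If the proportions shift and both classes remain present, the smallest sampling error over all stopping rules has exact order $n^{-\kappa/(2\kappa+1)}$, where $\kappa\in(0,1)$ is the $R^2$ of the label on the features. If one class disappears and has finite $\chi^2$ divergence from the other, the exact order is $1/\log n$. We also construct two densities for which the bagged nearest neighbor classifier has no polynomial rate uniformly in the test proportion, however its iteration and neighbor counts are tuned. Direct reweighting achieves $O(n^{-1/2})$ in all these settings.

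## 1 Introduction

A classifier is often used on a population whose class frequencies differ from those of its training data. A diagnostic rule developed at a referral hospital, for instance, may later be applied in screening, where the disease is much rarer. An attractive remedy is to resample the training data until they resemble the new population, since any classifier can then be used unchanged. Domain adaptive bagging (Liu and Dunson, 2020) does this with an iterative nearest neighbor sampler and votes over independent runs. Theorem 3.2 of that paper states that the sampler returns an independent sample from the test distribution. Its Corollary 3.4 then carries over the rate $n^{-4/(d+4)}$ for nearest neighbor classification in dimension $d$ (Hall et al., 2008).

Two lines of work bear on the accuracy of this procedure. (1) *Label shift estimation.* Test proportions can be estimated by the EM algorithm (Saerens et al., 2002; Garg et al., 2020) or by inverting a confusion matrix (Lipton et al., 2018), and the latter leads to minimax optimal classifiers (Maity et al., 2022). The recursion analyzed by Liu and Dunson is the population EM iteration. (2) *Repeated resampling.* Bootstrapping a bootstrap sample is Wright–Fisher reproduction, which loses diversity at a rate set by the harmonic mean of past population sizes (Wright, 1938). Suresh et al. (2024) quantify this loss for recursive training with a fixed sample size. In domain adaptive bagging the two mechanisms interact: the surviving points determine the class sizes, and the class sizes determine which points survive.

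The goal of this article is to quantify that interaction. We show that the sampler does not follow the EM iteration and does not have the accuracy of an independent sample. Under the conditions of Section 3, its bias after $T$ iterations is of order $T^{-\kappa}$, while its noise is of order $(T/n)^{1/2}$. No stopping rule avoids this trade-off, even one that knows the model. The resulting rate is always slower than $n^{-1/3}$, and its exponent can be arbitrarily small for two normal classes. Section 4 treats rare or absent test classes, and gives logarithmic lower bounds for both the sampler and the ensemble.

## 2 The Iterative Nearest Neighbor Sampler

### 2.1 Notation and Preliminaries

Class $\ell\in\{1,2\}$ has law $P_\ell$ and density $f_\ell$ on Euclidean space $\mathbb R^d$. Throughout, $P_1\ne P_2$ and $\int f_1f_2>0$. Write
$$\bar f_u=uf_1+(1-u)f_2,\qquad \eta_u=uf_1/\bar f_u .$$
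The training data are $n$ independent labeled observations with $\mathrm{pr}(Y=1)=p\in(0,1)$. The test data are $n$ further independent, unlabeled observations from the law $Q$ with density $\bar f_q$.

For $0<u<1$, define
$$\kappa(u)=u(1-u)\int\frac{(f_1-f_2)^2}{\bar f_u}=1-\int\frac{f_1f_2}{\bar f_u}. \tag{2.1}$$
This function takes values in $(0,1)$ and is locally Lipschitz. For $0<q<1$, we set $\kappa=\kappa(q)$. It equals $\mathrm{var}\{E(Y\mid X)\}/\mathrm{var}(Y)$ in the test population. Since $\bar f_q=\bar f_u+(q-u)(f_1-f_2)$, the population EM map is
$$\Phi_q(u)=\int\eta_u\bar f_q=u+(q-u)\kappa(u). \tag{2.2}$$

The letters $c,C$ denote positive constants that may change between lines. They may depend on the model, but not on $n$, the tuning parameters or the stopping rule. We write $a\asymp b$ if $cb\le a\le Cb$.

### 2.2 Methodology

We study Algorithm 2 of Liu and Dunson (2020), the version for which their theory is stated. Let $\mathcal D^{(0)}$ be the training data. To form $\mathcal D^{(t+1)}$, each test point reads the label of its nearest neighbor in $\mathcal D^{(t)}$. It then contributes one independent uniform draw from the observations of $\mathcal D^{(t)}$ with that label. Let $N_{\ell,t}$ be the number of class $\ell$ observations in $\mathcal D^{(t)}$, let $K_{\ell,t}$ be the number of distinct ones, and put $W_t=N_{1,t}/n$.

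A *stopping rule* is an almost surely finite stopping time $\tau$ based on the data and the resamples generated so far. It may use the true model. With $\widehat P_t$ the empirical distribution of $\mathcal D^{(t)}$, define the sampling error
$$\Delta_n(\tau)=\sup_{A,\ell}\;E\big|\widehat P_\tau(A\times\{\ell\})-q_\ell P_\ell(A)\big|,$$
where $A$ ranges over Borel sets and $(q_1,q_2)=(q,1-q)$.

An independent labeled sample from the test population has error $O(n^{-1/2})$. The same order is available from the observed data. Fix a set $A$ with $P_1(A)\neq P_2(A)$, and reweight the training classes by the confusion matrix estimate
$$\hat q=\frac{\widehat Q(A)-\widehat P^{\,tr}_2(A)}{\widehat P^{\,tr}_1(A)-\widehat P^{\,tr}_2(A)}, \tag{2.3}$$
clipped to $[0,1]$, where hats denote empirical frequencies.

The following heuristic explains why the sampler is slower. If each resample were a fresh sample, we would have $W_{t+1}\approx\Phi_q(W_t)$, and the error would contract by the usual EM factor $1-\kappa$ (Dempster et al., 1977). But a nearest neighbor search ignores duplicates. Hence $W_{t+1}\approx\Phi_q(u_t)$, where $u_t=K_{1,t}/(K_{1,t}+K_{2,t})$. Because $K_{\ell,t}\approx2/\sum_{s\le t}N_{\ell,s}^{-1}$, the proportion $u_t$ is roughly a running average of $W_0,\dots,W_t$, and
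$$u_{t+1}-u_t\approx\{\Phi_q(u_t)-u_t\}/t\approx-\kappa(u_t-q)/t .$$
Thus duplicates impose a step size $1/t$ on EM. As in stochastic approximation with too small a gain (Chung, 1954), the contraction constant becomes an exponent.

## 3 Theoretical Results

### 3.1 Bias of the resampling algorithm

We first introduce a condition on the ordinary nearest neighbor bias. Take a Poisson process with intensity $\lambda\bar f_u$, and independently give each point $x$ the label 1 with probability $\eta_u(x)$. Let $\Phi_{q,\lambda}(u)$ be the probability that the process is nonempty and that the point nearest to an independent draw from $Q$ has label 1.

**Assumption A1.** There is $\beta\in(0,1/2]$ with the following property. For each $\Lambda$ there is $C$ such that $|\Phi_{q,\lambda}(u)-\Phi_q(u)|\le C\lambda^{-\beta}$ for all $\lambda>0$, $q\in[0,1]$ and $u\in(0,1)$ satisfying $q\le\Lambda u$ and $1-q\le\Lambda(1-u)$.

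**Lemma 3.1.**

(a) *If $d=1$ and $\eta_{1/2}$ has a version on $\mathbb R$ with finitely many monotone pieces, then A1 holds with $\beta=1/2$.*

(b) *If $f_1,f_2$ are positive and $C^2$ on $[0,1]^d$ and vanish elsewhere, then A1 holds with $\beta=\min(1/2,2/d)$.*

**Theorem 3.2.** *Suppose A1 holds, $0<q<1$ and $p\ne q$. For all $1\le T\le n$ and $0<\delta\le1$, with probability at least $1-C(T/n)^{2\beta}\delta^{-2}$,*
$$c(t+1)^{-\kappa}-\delta\;\le\;\operatorname{sign}(p-q)\,(W_t-q)\;\le\;C(t+1)^{-\kappa}+\delta\qquad\text{for all }0\le t\le T .$$

Theorem 3.2 shows that the training proportion is forgotten at a polynomial rate. The bias points toward $p$, so averaging over runs does not cancel it.

### 3.2 Sampling error under the best stopping rule

Further iterations reduce the bias but distort the feature distribution within each class. The next result balances these effects.

**Theorem 3.3.** *Under the conditions of Theorem 3.2, the following hold for all sufficiently large $n$.*

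(a) *Every stopping rule satisfies $\Delta_n(\tau)\ge c\,n^{-\kappa/(2\kappa+2\beta)}$.*

(b) *If $\beta=1/2$, then uniformly over deterministic $T\ge1$,*
$$\Delta_n(T)\asymp T^{-\kappa}+\min(1,T/n)^{1/2}.$$
*Consequently, in this case,*
$$\inf_\tau\Delta_n(\tau)\asymp n^{-\kappa/(2\kappa+1)},$$
*and this order is attained at $T\asymp n^{1/(2\kappa+1)}$.*

By Lemma 3.1(b), part (a) excludes the root-$n$ rate for smooth positive densities on a cube of any dimension. To illustrate (b), take two unit variance normal classes with means one unit apart, $q=1/2$ and $p\neq1/2$. Then $\kappa\approx0.20$, and the best rate is about $n^{-1/7}$. As the means approach each other, the exponent tends to zero.

## 4 Domain Adaptive Bagging with a Rare Test Class

### 4.1 Sampling error when a class is absent

The model of Liu and Dunson allows a training class to be absent from the test data. Let $\chi^2=\int(f_1-f_2)^2/f_2$. When $\chi^2$ is finite, $\kappa(q)\to0$ as $q\to0$, and the rate becomes logarithmic.

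**Theorem 4.1.** *Suppose A1 holds, $\chi^2<\infty$ and $q=0$. For all sufficiently large $n$,*
$$c(\log n)^{-1/(2\beta)}\le\inf_\tau\Delta_n(\tau)\le C/\log n .$$
*In particular, the order is exactly $1/\log n$ when $\beta=1/2$.*

### 4.2 Prediction error of the ensemble

Voting can average out resampling noise, so a lower bound for the ensemble needs a separate argument. Run the sampler $B$ times, independently given the data. Fit a $k$-nearest neighbor classifier to each output, counting duplicates with multiplicity, and let $C_n^{DA}$ be the majority vote. Write $\mathcal E=E\{R(C_n^{DA})\}-R(C^{Bayes})$, where $R$ is the test misclassification probability.

We allow two ways of stopping. Either all runs use a common $T\ge1$, or each uses the *threshold rule* of Liu and Dunson, which stops once $|W_t-W_{t-1}|$ falls below a positive threshold. The values of $k\in\{1,\dots,n\}$, $T$ and the threshold may depend on the data, on all the runs and on the true model.

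Take $d=1$, $p=1/2$, $\epsilon=10^{-4}$ and
$$f_1(x)=3x^2\,\mathbf 1_{[0,1]}(x),\qquad f_2(x)=\frac{2(1-\epsilon)|x|}{\epsilon^2}\,\mathbf 1_{[-\epsilon,0)}(x)+5\epsilon x^4\,\mathbf 1_{[0,1]}(x). \tag{4.1}$$

**Theorem 4.2.** *Under (4.1), the following hold for all sufficiently large $n$, every $B\ge1$ and either way of stopping.*

(a) *If $q=(\log n)^{-5}$, then $\mathcal E\ge c(\log n)^{-17}$ for every choice of the tuning parameters.*

(b) *If $q=0$, then $\mathcal E\ge c(\log n)^{-10}$ provided that $k$, and $T$ if a common value is used, are at most $n(\log n)^{-9}$.*

The powers of $\log n$ are not optimized. The classification problem itself is easy, since the Bayes region of class 1 is an interval for every $q$. Compute (2.3) with $A=(0,1]$ and minimize the reweighted training error over intervals. By the Dvoretzky–Kiefer–Wolfowitz inequality, the excess risk is $O(n^{-1/2})$ uniformly in $q\in[0,1]$. Part (a) shows that no tuning of $C_n^{DA}$ gives any uniform polynomial rate.

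Part (b) concerns one fixed distribution and includes the threshold rule with $k\asymp n^{4/5}$. The same base classifier, trained on an independent labeled sample from the test population, would have zero risk. Thus risk bounds for base classifiers do not in general carry over to the ensemble.

## 5 Discussion

The slow rates come from drawing each resample from the previous one while the neighbor search ignores multiplicities. No stopping rule removes them, so root-$n$ sampling accuracy requires a change to the sampler itself. Our lower bounds do not apply to schemes that reweight the original data.

Several cases remain open. We have not treated unequal sample sizes, more than two classes, or more than one neighbor inside the sampler. When $\beta<1/2$, we do not determine the exact rate. Finally, Theorem 4.2 uses a rare or absent class, which lies outside the fixed regular models of Hall et al. (2008). The exact excess risk of the optimally tuned ensemble in those models is a natural next question.

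## Appendix: Main Proofs

### A.1 Proof of Lemma 3.1

(a) Each $\eta_u$ is an increasing function of $\eta_{1/2}$. It therefore has a right-continuous version whose variation measure $\rho_u$ has mass bounded uniformly in $u$. The change in $\eta_u$ between $z$ and its nearest neighbor is at most the $\rho_u$ measure of the closed interval joining them. A fixed $y$ lies in this interval only if no Poisson point lies strictly between $y$ and $z$. Since $\bar f_q\le\Lambda\bar f_u$, the bias is at most
$$e^{-\lambda}+\Lambda\iint\exp\Big(-\lambda\Big|\int_y^z\bar f_u\Big|\Big)\bar f_u(z)\,dz\,\rho_u(dy)\le C/\lambda .$$
It is also at most one, which gives A1.

(b) Let $\mu(z,r)$ be the expected number of points within distance $r$ of $z$, so that $\mu(z,r)\ge c\lambda r^d$ for $r\le\sqrt d$. Up to an error of at most $e^{-\lambda}$, the bias at $z$ is
$$\lambda\int\phi_z(x)e^{-\mu(z,\|x-z\|)}dx,\qquad \phi_z=uf_1-\eta_u(z)\bar f_u .$$
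As $\phi_z(z)=0$, the average of $\phi_z$ over the sphere of radius $r$ about $z$ is $O(r^2)$ if the sphere lies in the cube. Otherwise it is $O(r)$, and this case occurs on a set of $z$ with $Q$ measure $O(r)$. The total is $O(\lambda\int_0^\infty r^{d+1}e^{-c\lambda r^d}dr)=O(\lambda^{-2/d})$. ∎

### A.2 A monotone construction of the sampler

We use a discrete version of the lookdown ordering of Donnelly and Kurtz (1999). Take, all independently, the test data, $N_{1,0}=n-N_{2,0}\sim\mathrm{Bin}(n,p)$, infinite sequences $X_{\ell,i}\sim P_\ell$, and uniform variables $U_{\ell,t,i}$ on $(0,1)$. For integers $N\ge0$, put $g_{\ell,t}(0;N)=0$ and
$$g_{\ell,t}(i;N)=g_{\ell,t}(i-1;N)+\mathbf 1\{NU_{\ell,t,i}>g_{\ell,t}(i-1;N)\}.$$
This is nondecreasing in $i$. It is also nondecreasing in $N$: the increments are 0 or 1, and from a common value the sequence with larger $N$ increases whenever the other does.

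Let $\Psi(k_1,k_2)$ be the fraction of test points whose nearest neighbor in $\{X_{\ell,i}:i\le k_\ell,\ \ell=1,2\}$ has label 1, with $\Psi(0,0)=0$. It is nondecreasing in $k_1$ and nonincreasing in $k_2$.

**Lemma 1.** *The sampler can be realized so that the distinct class $\ell$ points of $\mathcal D^{(t)}$ are $X_{\ell,1},\dots,X_{\ell,K_{\ell,t}}$, with*
$$K_{\ell,t}=g_{\ell,1}(\,\cdot\,;N_{\ell,0})\circ\cdots\circ g_{\ell,t}(\,\cdot\,;N_{\ell,t-1})\,(N_{\ell,t}),\qquad W_{t+1}=\Psi(K_{1,t},K_{2,t}). \tag{A.1}$$

*Proof.* Store each class as a list, initially $X_{\ell,1},\dots,X_{\ell,N_{\ell,0}}$. Given a list of length $N$ at time $t-1$, form entry $i$ of the next list as follows. Put $g=g_{\ell,t}(i-1;N)$ and $j=\lceil NU_{\ell,t,i}\rceil$. Copy entry $j$ if $j\le g$, and entry $g+1$ otherwise. The first $i$ new entries then copy exactly the first $g_{\ell,t}(i;N)$ old entries, which gives (A.1).

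To check the law, condition on the test data and the multisets up to time $t-1$. These determine the new class sizes. Suppose that the two lists are conditionally independent uniform orderings of their multisets, as they are at time 0. Each draw selects every previously selected observation with probability $1/N$, and otherwise selects uniformly among the rest. This is sampling with replacement. The new lists are therefore independent, each with independent identically distributed entries. Given their multisets, they are again uniformly ordered. ∎

### A.3 The deterministic recursion

Let $\psi(z)=z/(1-e^{-z})$. For positive arguments define $H(y_0)=y_0$ and
$$H(y_0,\dots,y_t)=h\,\psi(y_0/h),\qquad h=H(y_1,\dots,y_t).$$
The telescoping argument below is standard for survival probabilities of branching processes; see Kersting (2020).

**Lemma 2.** *The function $H$ is homogeneous of degree one, with $\frac12\sum y_s\le H\le\sum y_s$ and $0<\partial H/\partial y_s\le1$. If $\max y_s\le\Lambda\min y_s$, then, with constants depending only on $\Lambda$,*
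$$H\le\tfrac12\sum y_s+C\log(t+2)\max y_s,\qquad \partial H/\partial y_s\ge c .$$

*Proof.* Homogeneity is immediate. From $\psi(z)=z/2+(z/2)\coth(z/2)$ we have $\psi(0+)=1$ and
$$\tfrac12\le\psi'\le1,\qquad\psi(z)\le1+\frac z2+\frac{z^2}{12},\qquad\psi(z)-z\psi'(z)=\frac{(z/2)^2}{\sinh^2(z/2)}\in[e^{-z^2/12},1].$$
Put $h_s=H(y_s,\dots,y_t)$ and $z_s=y_s/h_{s+1}$. Then $h_s-h_{s+1}$ lies between $y_s/2$ and $y_s\min(1,1/2+z_s/12)$. Summing gives the first bounds on $H$. Under the ratio condition these imply $z_s\le2\Lambda/(t-s)$, which gives the logarithmic bound.

Finally,
$$\partial H/\partial y_s=\psi'(z_s)\prod_{r<s}\{\psi(z_r)-z_r\psi'(z_r)\},$$
with the first factor omitted for $s=t$. The derivative bounds follow, since $\sum z_r^2\le C$ under the ratio condition. ∎

For a sequence $w_t\in(0,1)$, write $w_{1,t}=w_t$, $w_{2,t}=1-w_t$ and
$$a_{\ell,t}=\frac1{H(1/w_{\ell,0},\dots,1/w_{\ell,t})},\qquad u_t=\frac{a_{1,t}}{a_{1,t}+a_{2,t}},\qquad\sigma_t=\frac1{w_t(1-w_t)} .$$
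For $v\in(0,1)$, homogeneity gives
$$(a_{1,t}^{-1}+a_{2,t}^{-1})(u_t-v)=H\Big(\frac{1-v}{1-w_s}:s\le t\Big)-H\Big(\frac v{w_s}:s\le t\Big).$$
The two arguments differ by $\sigma_s(w_s-v)$ in coordinate $s$. Hence $\min_{s\le t}w_s\le u_t\le\max_{s\le t}w_s$. For $0<v\le\min_{s\le t}w_s$, Lemma 2 and the mean value theorem give
$$\frac c{t+1}\sum_{s\le t}(w_s-v)\;\le\;u_t-v\;\le\;2\,\frac{\sum_{s\le t}\sigma_s(w_s-v)}{\sum_{s\le t}\sigma_s}. \tag{A.2}$$
The upper bound always holds. The lower bound holds when the sequences $w_s$ and $1-w_s$ each vary by at most a fixed factor, which determines $c$.

**Lemma 3.** *Let $0<q<p<1$, $w_0=p$ and $w_{t+1}=\Phi_q(u_t)$. Then $q<w_t\le p$ and $w_t-q\asymp(t+1)^{-\kappa(q)}$, uniformly on compact sets of such $(p,q)$.*

*Proof.* Put $e_t=w_t-q$. By (2.2), $e_{t+1}=\{1-\kappa(u_t)\}(u_t-q)$, so $q<w_t\le p$ by induction. Let $z_t=\sum_{s\le t}\sigma_se_s/\sum_{s\le t}\sigma_s$. By (A.2),
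$$e_{t+1}\asymp u_t-q\asymp z_t\asymp(t+1)^{-1}\sum_{s\le t}e_s .$$
The last sum thus grows by a factor of at least $1+c/(t+1)$ at each step. So $z_t\ge c(t+1)^{2\alpha-1}$ for some $\alpha\in(0,1)$.

Next, $q+z_t=\sum_{s\le t}(1-w_s)^{-1}/\sum_{s\le t}\sigma_s$. The logarithmic bound in Lemma 2 therefore yields, for $t\ge1$,
$$u_t-q=z_t+O\{t^{-1}\log(t+2)\}=z_t\{1+O(t^{-\alpha})\}.$$
With $\gamma_t=\sigma_{t+1}/\sum_{s\le t+1}\sigma_s\asymp1/t$, we have $z_{t+1}=z_t+\gamma_t(e_{t+1}-z_t)$. Hence
$$z_{t+1}/z_t=1-\gamma_t\{\kappa(u_t)+O(t^{-\alpha})\}.$$
As $\kappa(u_t)\ge c$, it follows that $z_t=O(t^{-b})$ for some $b\in(0,\alpha)$. Consequently $\gamma_t=t^{-1}+O(t^{-1-b})$ and $\kappa(u_t)=\kappa(q)+O(t^{-b})$, so that
$$z_{t+1}/z_t=1-\kappa(q)/t+O(t^{-1-b}).$$
Each ratio, including the first, is at least $1-\gamma_t\ge c$. Taking products proves the lemma. ∎

### A.4 Comparison of the sampler with deterministic sequences

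For a finite labeled point set $\mathcal P$, let $F(\mathcal P)$ be the $Q$ measure of the locations whose nearest neighbor in $\mathcal P$ has label 1, with $F(\emptyset)=0$. For a functional $G$ and a labeled point $x$, write $D_xG(\mathcal P)=G(\mathcal P\cup\{x\})-G(\mathcal P)$. We use two known results.

* *Poincaré inequality* (Last and Penrose, 2017, Theorem 18.7). A square integrable functional $G$ of a Poisson process with intensity $\nu$ satisfies $\mathrm{var}\,G\le\int E(D_xG)^2\,\nu(dx)$.
* *Stone's covering lemma* (Devroye et al., 1996, Lemma 11.1). For a finite measure $\nu$ on $\mathbb R^d$, put $\mu(z,x)=\nu\{y:\|y-z\|\le\|x-z\|\}$. Then $\nu\{z:\mu(z,x)\le a\}\le C_da$ for all $x$ and $a>0$, where $C_d$ depends only on $d$.

**Lemma 4.** *Let $\mathcal P_s$, $0\le s\le S$, be an increasing family of labeled Poisson processes with independent increments. Let class $\ell$ have intensity $\lambda_\ell(s)P_\ell$, where $\lambda_\ell$ is continuous and piecewise smooth with $0\le\lambda_\ell'\le\lambda_\ell$. Suppose that $S\le\Lambda$ and that, for some $\lambda>0$, the total intensity $\nu_s$ satisfies $\nu_s\ge\lambda Q$ and $\nu_s(\mathbb R^d)\le\Lambda\lambda$. Then*
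$$E\sup_{s\le S}|F(\mathcal P_s)-EF(\mathcal P_s)|^2\le C(d,\Lambda)/\lambda .$$

*Proof.* We also write $\nu_s$ for the intensity on labeled points. Fix $s$ and define $\mu$ from $\nu_s$. Stone's lemma and the elementary bound $\nu_s\{x:\mu(z,x)\le a\}\le a$ give
$$\int e^{-\mu(z,x)/4}Q(dz)\le4C_d/\lambda,\qquad\int e^{-\mu(z,x)/4}\nu_s(dx)\le4 .$$
Adding $x$ changes the label at $z$ only if no point of $\mathcal P_s$ is closer to $z$, an event of probability $e^{-\mu(z,x)}$. The second difference at $z$ vanishes unless this holds for both added points. By Minkowski's inequality,
$$\|D_xF\|_2\le C/\lambda,\qquad\|D_yD_xF\|_2\le2\int e^{-\{\mu(z,x)+\mu(z,y)\}/4}Q(dz).$$
Let $b_s=\int D_xF(\mathcal P_s)\,\nu_s'(dx)$. Since $\nu'_s\le\nu_s$, integrating the second bound over $x$ gives $\|D_yb_s\|_2\le C/\lambda$. The Poincaré inequality now bounds both $\mathrm{var}\,F(\mathcal P_0)$ and $\mathrm{var}\,b_s$ by $C/\lambda$.

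Write $F(\mathcal P_s)=F(\mathcal P_0)+\int_0^sb_r\,dr+M_s$. Then $M$ is a martingale with
$$EM_S^2=\int_0^S\!\!\int E\{D_xF(\mathcal P_r)\}^2\,\nu_r'(dx)\,dr\le C/\lambda .$$
Center the three terms, and apply the Cauchy–Schwarz inequality to the integral and Doob's inequality to $M$. ∎

Call $w_0,\dots,w_T$ *$\Lambda$-regular* if

* $0<w_t\le1-1/\Lambda$ and $q\le\Lambda w_t$ for all $t$;
* $w_t\le\Lambda w_s$ for $s\le t$, and $w_s\le\Lambda w_t$ for $s\le t\le2s+1$.

Put $\delta_t=\delta\{(t+1)/(T+1)\}^{\beta/2}$. The sequence is a *lower barrier with margin $\delta$* if
$$w_0\le p-\delta_0,\qquad w_{t+1}\le\Phi_q(u_t)-\delta_{t+1}\quad(t<T).$$
It is an *upper barrier* if $w_0\ge p+\delta_0$ and $w_{t+1}\ge\Phi_q(u_t)+\delta_{t+1}$.

**Lemma 5.** *Suppose A1 holds and $1\le T\le n$. For a $\Lambda$-regular lower barrier with margin $\delta$,*
$$\mathrm{pr}(W_t\ge w_t\text{ for all }t\le T)\ge1-C(T/n)^{2\beta}\delta^{-2}.$$
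*For an upper barrier the same holds with $W_t\le w_t$. The constant depends only on $f_1,f_2,\beta$ and $\Lambda$.*

*Proof. Step 1: auxiliary class sizes.* Independently for the two classes, and independently of all variables in Section A.2, generate Markov chains with
$$\tilde N_{\ell,0}\sim\mathrm{Poi}(nw_{\ell,0}),\qquad\tilde N_{\ell,t}\mid\tilde N_{\ell,t-1}\sim\mathrm{Poi}(\tilde N_{\ell,t-1}w_{\ell,t}/w_{\ell,t-1}).$$
Define $\tilde K_{\ell,t}$ by (A.1) with these sizes and the same uniform variables. The proof of Lemma 1 shows that $\tilde K_{\ell,t}$ counts the surviving founders under resampling with these sizes.

By Poisson splitting, this resampling is a branching process in which each individual at time $t-1$ has a $\mathrm{Poi}(w_{\ell,t}/w_{\ell,t-1})$ number of children (compare Karlin and McGregor, 1964). If $\pi_s$ is the probability that an individual at time $s$ has descendants at time $t$, then $\pi_t=1$ and
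$$\pi_s=1-\exp(-\pi_{s+1}w_{\ell,s+1}/w_{\ell,s}).$$
Thus $1/(w_{\ell,s}\pi_s)$ follows the recursion defining $H$, and $E\tilde K_{\ell,t}=na_{\ell,t}$.

The numbers of founders with different lifetimes are independent Poisson variables. Hence the sets $\tilde{\mathcal P}_t=\{(X_{\ell,i},\ell):i\le\tilde K_{\ell,t}\}$, read backward in time, form an increasing Poisson family with independent increments and class intensities $na_{\ell,t}P_\ell$. They are independent of the test data.

*Step 2: fluctuations.* Let $J\le T+1$ be a power of two, and consider the block of times $t\le T$ with $J\le t+1<2J$. Regularity gives $\sum_{s\le t}1/w_{\ell,s}\asymp J/w_{\ell,t}$. So $a_{\ell,t}\asymp w_{\ell,t}/J$, and each $a_{\ell,t}$ varies by a bounded factor within the block. Four bounds follow.

1. The martingale $\tilde N_{\ell,t}/(nw_{\ell,t})$ has mean one and variance $\sum_{s\le t}1/(nw_{\ell,s})$. By Doob's inequality, $E\max_t|\tilde N_{\ell,t}/n-w_{\ell,t}|^2\le CJ/n$.
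2. Interpolate the two log intensities linearly, using their sum as the time parameter. Lemma 4 applies with $\lambda=cn/J$ and gives $E\max_t|F(\tilde{\mathcal P}_t)-EF(\tilde{\mathcal P}_t)|^2\le CJ/n$.
3. Since $u_t\asymp w_t$ and $1-u_t\asymp1$, A1 gives $|EF(\tilde{\mathcal P}_t)-\Phi_q(u_t)|\le C(J/n)^\beta$.
4. Given $\tilde{\mathcal P}_t$, the variable $\Psi(\tilde K_{1,t},\tilde K_{2,t})$ is a binomial proportion with mean $F(\tilde{\mathcal P}_t)$. The conditional variances sum to at most $J/(4n)$ over the block.

Apply Markov's inequality in each block, and Chebyshev's inequality to $W_0$. Outside an event of probability at most
$$C\sum_J(J/n)^{2\beta}\,\delta^{-2}\{(T+1)/J\}^{\beta}\le C(T/n)^{2\beta}\delta^{-2},$$
we have $|W_0-p|\le\delta_0/2$ and, for all $t\le T$ and both classes,
$$|\tilde N_{\ell,t}/n-w_{\ell,t}|\le\delta_t/2,\qquad|\Psi(\tilde K_{1,t},\tilde K_{2,t})-\Phi_q(u_t)|\le\delta_t/2 .$$

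*Step 3: induction.* Suppose these inequalities hold for a lower barrier. We claim that $W_t\ge w_t+\delta_t/2$ for all $t\le T$. This is true at time 0. If it holds through time $t<T$, then $N_{1,s}\ge\tilde N_{1,s}$ and $N_{2,s}\le\tilde N_{2,s}$ for $s\le t$. Monotonicity in (A.1) gives $K_{1,t}\ge\tilde K_{1,t}$ and $K_{2,t}\le\tilde K_{2,t}$. Therefore
$$W_{t+1}\ge\Psi(\tilde K_{1,t},\tilde K_{2,t})\ge\Phi_q(u_t)-\delta_t/2\ge w_{t+1}+\delta_{t+1}/2 .$$
For an upper barrier, the same induction gives $W_t\le w_t-\delta_t/2$. ∎

### A.5 Proof of Theorem 3.2

Exchanging the labels preserves A1 and $\kappa$, so assume $q<p$. For small $\delta$, let $w_t^\pm$ be the sequences of Lemma 3 with parameters $(p\pm\delta,q\pm\delta)$. They stay in a fixed compact subset of $(0,1)$, and so are regular. By (2.2),
$$\Phi_{q\pm\delta}(u)=\Phi_q(u)\pm\delta\kappa(u).$$
Thus $w^-$ and $w^+$ are lower and upper barriers with margin $c\delta$. By Lemma 5, $w_t^-\le W_t\le w_t^+$ for all $t\le T$ with the required probability.

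Lemma 3 gives $w_t^\pm-(q\pm\delta)\asymp(t+1)^{-\kappa(q\pm\delta)}$. By the mean value theorem,
$$|(t+1)^{-\kappa(q\pm\delta)}-(t+1)^{-\kappa}|\le C\delta\,(t+1)^{-\kappa/2}\log(t+1)\le C\delta .$$
Replacing $\delta$ by a small constant multiple of itself completes the proof. ∎

### A.6 Proof of Theorem 3.3

We first control the distribution within a class. Let $\mathcal F_{-1}$ be generated by the test data and training labels, and let $\mathcal F_t$ also include $\mathcal D^{(0)},\dots,\mathcal D^{(t)}$. Then $N_{\ell,t}$ is $\mathcal F_{t-1}$-measurable.

For a Borel set $A$, let $V_t=V_{\ell,t}(A)$ be the fraction of the class $\ell$ observations of $\mathcal D^{(t)}$ that lie in $A$, with $V_{-1}=P_\ell(A)$. If the class is empty, draw $V_t\sim\mathrm{Bernoulli}(V_{t-1})$ instead and include this draw in $\mathcal F_t$. Given $\mathcal F_{t-1}$, we have $N_{\ell,t}V_t\sim\mathrm{Bin}(N_{\ell,t},V_{t-1})$, so $V_t$ is a martingale in $[0,1]$. For $\omega>0$, the martingale
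$$\xi_t=\sum_{s=0}^t(V_s-V_{s-1})\mathbf 1\{N_{\ell,s}\ge\omega n\}\quad\text{satisfies}\quad E\xi_t^2\le\frac{(t+1)P_\ell(A)}{\omega n}. \tag{A.3}$$
On the event $G_T=\{\min_{t\le T}N_{\ell,t}\ge\omega n\}$, we have $\xi_t=V_t-P_\ell(A)$ for all $t\le T$. Also, since $\widehat P_t(A\times\{\ell\})=V_tN_{\ell,t}/n$,
$$\big|\{\widehat P_t(A\times\{\ell\})-q_\ell P_\ell(A)\}-q_\ell\{V_t-P_\ell(A)\}\big|\le|W_t-q| . \tag{A.4}$$

**Lemma 6.** *Suppose A1 holds and $0\le q<1$.*

(a) *For $1\le T\le n$, $\Delta_n(T)\le E|W_T-q|+C(T/n)^{1/2}+C(T/n)^{2\beta}$.*

(b) *There are $c_0,c_1>0$ such that, if $1\le T\le c_0n$ and $\mathrm{pr}(\tau<T)\le c_1$, then $\Delta_n(\tau)\ge c(T/n)^{1/2}$.*

*Proof.* A constant sequence $w_t=w$ has $u_t=w$. By (2.2), it is an upper barrier with fixed margin if $\max(p,q)<w<1$, and a lower barrier if $0<w<\min(p,q)$. For each class with $q_\ell>0$, Lemma 5 therefore gives a fixed $\omega$ with $\mathrm{pr}(G_T^c)\le C(T/n)^{2\beta}$. Part (a) follows from (A.3) and (A.4).

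For (b), take $\ell=2$ and a set with $P_2(A)=1/2$. If $c_0$ is small, Kolmogorov's inequality shows that $G_T\cap\{\max_{t\le T}|\xi_t|\le1/4\}$ has probability at least $1/2$. On this event, every increment has conditional variance at least $3/(16n)$. Thus $E\xi_T^2\ge cT/n$.

By Hoeffding's lemma, the increments are conditionally sub-Gaussian with variance proxy $1/(4\omega n)$, so $E\xi_T^4\le C(T/n)^2$. The Paley–Zygmund inequality gives $\mathrm{pr}\{|\xi_T|\ge c(T/n)^{1/2}\}\ge3c_1$ for some $c_1>0$.

Decrease $c_0$ so that $\mathrm{pr}(G_T^c)\le c_1$. Optional sampling then gives
$$E|V_\tau-\tfrac12|\ge E\big(|V_T-\tfrac12|\,\mathbf 1\{\tau\ge T\}\big)\ge c\,c_1(T/n)^{1/2}.$$
Taking $A=\mathbb R^d$ in the definition of $\Delta_n$ shows that $E|W_\tau-q|\le\Delta_n(\tau)$. Hence (A.4) yields $q_2E|V_\tau-\frac12|\le2\Delta_n(\tau)$. ∎

We now prove Theorem 3.3(a). Take $T=\lfloor\theta n^{\beta/(\kappa+\beta)}\rfloor$, and apply Theorem 3.2 with $\delta$ a small multiple of $T^{-\kappa}$. Outside an event of probability at most $C\theta^{2\kappa+2\beta}$, we have $\min_{t\le T}|W_t-q|\ge cT^{-\kappa}$. Fix $\theta$ so that this probability is at most $c_1/2$.

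If $\mathrm{pr}(\tau<T)>c_1$, it follows that
$$\Delta_n(\tau)\ge cT^{-\kappa}\asymp(T/n)^\beta\ge(T/n)^{1/2}.$$
Otherwise Lemma 6(b) applies. In both cases $\Delta_n(\tau)\ge c(T/n)^{1/2}\asymp n^{-\kappa/(2\kappa+2\beta)}$.

For part (b), let $\beta=1/2$ and $T\le n$. Integrating the tail bound of Theorem 3.2 over $\delta$ gives
$$cT^{-\kappa}-C(T/n)^{1/2}\le E|W_T-q|\le CT^{-\kappa}+C(T/n)^{1/2}.$$
The upper bound on $\Delta_n(T)$ follows from Lemma 6(a), and is trivial for $T>n$. Lemma 6(b), used at time $\min(T,\lfloor c_0n\rfloor)$, gives $\Delta_n(T)\ge c\min(1,T/n)^{1/2}$ for every $T\ge1$. This suffices for $T>n$. For $T\le n$, combining it with the left inequality above gives $T^{-\kappa}\le C\Delta_n(T)$. The statement about the infimum now follows from part (a). ∎

### A.7 Proof of Theorem 4.1

By (2.1), the bound $\bar f_u\ge(1-u)f_2$ and the Cauchy–Schwarz inequality,
$$u(1-u)\|f_1-f_2\|_1^2\le\kappa(u)\le\chi^2u . \tag{A.5}$$

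*Lower bound.* We first show that, uniformly over $1\le T\le n$ and $q\le1/\log(T+1)$,
$$\mathrm{pr}\Big\{\min_{t\le T}W_t<\frac c{\log(T+1)}\Big\}\le C(T/n)^{2\beta}\log^2(T+1). \tag{A.6}$$
Let $\omega=c_2/\log(T+1)$, with $c_2$ small enough that $\omega\le p/6$. Set
$$w_t=\omega\{3-\phi(t)\},\qquad\phi(t)=\frac{\log(t+1)}{\log(T+1)}+\Big(\frac{t+1}{T+1}\Big)^{\beta/2}.$$
This sequence decreases within $[\omega,3\omega]$ and is regular. For $t<T$, apply the lower bound in (A.2) with $v=w_{t+1}$, keeping only the terms $s\le t/2$. This gives
$$u_t-w_{t+1}\ge c_3\,\omega\Big\{\frac1{\log(T+1)}+\Big(\frac{t+2}{T+1}\Big)^{\beta/2}\Big\},$$
where $c_3\in(0,1]$ depends only on $\beta$. By (2.2) and (A.5), $\Phi_q(u_t)\ge u_t-9\chi^2\omega^2$. If $9\chi^2c_2\le c_3$, the sequence is therefore a lower barrier with margin $c_3\omega$, and Lemma 5 proves (A.6).

Now let $q=0$ and $T=\lfloor\theta n(\log n)^{-1/\beta}\rfloor$, with $\theta$ so small that the bound in (A.6) is at most $c_1/2$. If $\mathrm{pr}(\tau<T)>c_1$, then $\Delta_n(\tau)\ge EW_\tau\ge c/\log n$. Otherwise Lemma 6(b) gives $\Delta_n(\tau)\ge c(\log n)^{-1/(2\beta)}$.

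*Upper bound.* Put $\bar p=(1+p)/2$ and $w_t=\bar p/\{1+\theta\log(t+1)\}$, where now $\theta\in(0,1]$. This sequence is decreasing and regular, uniformly in $\theta$. The upper bound in (A.2) gives
$$u_t-w_{t+1}\le\frac{Cw_t}{t+1}\sum_{s\le t}\Big(1-\frac{w_{t+1}}{w_s}\Big)=\frac{C\theta w_tw_{t+1}}{\bar p\,(t+1)}\sum_{s\le t}\log\frac{t+2}{s+1}\le C\theta w_t^2 .$$
Since $w_t\le u_t\le\bar p$, (A.5) gives $\Phi_0(u_t)\le u_t-cw_t^2$. For small fixed $\theta$ and $T=\lceil\sqrt n\,\rceil$, we thus have an upper barrier with margin $c(\log n)^{-2}$. By Lemma 5,
$$EW_T\le w_T+Cn^{-\beta}\log^4n\le C/\log n .$$
Lemma 6(a) completes the proof. ∎

### A.8 Proof of Theorem 4.2

We first bound the number of surviving points. By monotonicity, $K_{\ell,t}\le\bar K_{\ell,t}$, where $\bar K_{\ell,t}$ is given by (A.1) with all sizes equal to $n$. This variable is independent of the features. For integers $b\ge0$, the occupancy formula gives
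$$Eg_{\ell,t}(1+b;n)-1=(n-1)\{1-(1-1/n)^b\}\le(n-1)\{1-e^{-b/(n-1)}\}.$$
The right side is increasing and concave in $b$. Repeated use of Jensen's inequality and Lemma 2 yields
$$E\bar K_{\ell,t}\le1+\frac{n-1}{H(1,\dots,1)}\le1+\frac{2n}{t+1}. \tag{A.7}$$

**Lemma 7.** *Fix a Borel set $A$, a real number $s\in[1,n]$ and $\omega>0$.*

(a) *Outside an event of probability at most $9nP_\ell(A)/s$, the set $A$ contains fewer than $k/2$ class $\ell$ observations of $\mathcal D^{(T)}$, for all $k,T\ge1$ with $k+T\ge s$.*

(b) *The probability that $\min_{t\le2s}N_{\ell,t}\ge\omega n$, and yet $A$ contains at most $s$ class $\ell$ observations at some time $T\le2s$, is at most $12s/\{\omega nP_\ell(A)\}$.*

*Proof.* (a) By the maximal inequality for nonnegative martingales, $\sup_tV_{\ell,t}(A)<s/(4n)$ except with probability at most $4nP_\ell(A)/s$. This covers $k\ge s/2$. By Lemma 1 and (A.7), the probability that some class $\ell$ point of $A$ survives to time $\lceil s/2\rceil$ is at most $(1+4n/s)P_\ell(A)$. This covers $T\ge s/2$.

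(b) We may assume that the bound is below one, so that $\omega nP_\ell(A)/2>s$. The event then forces $\max_{t\le2s}|\xi_t|\ge P_\ell(A)/2$. Apply Kolmogorov's inequality and (A.3). ∎

We will use the following observation. Suppose a closed ball centered at $x$ contains more than $k/2$ observations of one class and fewer than $k/2$ of the other. Then the $k$-nearest neighbor rule at $x$ selects the first class, because the $k$ neighbors either all lie in the ball or include all of its observations.

The densities (4.1) satisfy Lemma 3.1(a) and have $\chi^2<\infty$. Put
$$L=\log n,\qquad M=nL^{-9},\qquad I=[L^{-2},2L^{-2}],\qquad I'=(0,L^{-4}],$$
and let $q\le L^{-5}$. Fix $x\in I$ and $x'\in I'$. Steps 1–3 concern a single run.

*Step 1: with probability $1-o(1)$, every base classifier with $k+T\le2M$ assigns label 1 to $x$.*

By (A.6), with probability $1-o(1)$ we have $\min_{t\le2M}N_{1,t}\ge\omega n$ for $\omega=c/L$. For each $s=2^{-j}M\ge1$ with $j\ge0$, let $A_s$ be the ball about $x$ with $P_1(A_s)=L^{5/2}s/n$. The ball of radius $L^{-2}$ has $P_1$ measure at least $8L^{-6}$, so $A_s\subset[0,3L^{-2}]$. On this interval $f_2\le L^{-4}f_1$, whence $P_2(A_s)\le L^{-3/2}s/n$.

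Apply Lemma 7(a) to class 2 and Lemma 7(b) to class 1. Outside a further event of probability $O(L^{-3/2})$, the label at $x$ is 1 whenever $s\le k+T\le2s$. A union bound over the $O(L)$ values of $s$ proves the claim.

*Step 2: with probability at least $0.9$, every base classifier with $k+T\ge M$ assigns label 2 to $x'$.*

By the maximal inequality and the law of large numbers, the following hold together with probability at least $1-4\epsilon-o(1)$:

* $V_{2,t}([-\epsilon,0))\ge3/4$ for all $t$;
* $N_{2,0}\ge n/3$;
* at least $0.7n$ test points lie in $[-\epsilon,-\epsilon/2)$.

Each of those test points is closer to every point of $[-\epsilon,0)$ than to any class 1 point. By induction, $N_{2,t}\ge0.7n$ for all $t\ge1$. In particular, $[-\epsilon,0)$ contains more than $n/2$ class 2 observations at all such times.

For $v=2^{-j}$, $j\ge0$, with $s=\epsilon nv\ge M/2$, put $r=\epsilon v^{2/5}$. For large $n$ we have $r\ge cL^{-18/5}\ge x'$. The ball $A'_s=[-r,r+2x']$ about $x'$ thus satisfies
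$$P_1(A_s')\le27\epsilon^3v^{6/5},\qquad P_2(A_s')\ge(1-\epsilon)v^{4/5}.$$
Apply Lemma 7(a) to class 1, and Lemma 7(b) to class 2 with $\omega=1/3$. The exceptional probabilities sum to at most
$$\Big(243\epsilon^2+\frac{36\epsilon}{1-\epsilon}\Big)\sum_{j\ge0}2^{-j/5}<0.03 .$$
This covers $M\le k+T\le2\epsilon n$. For larger $k+T$, use the ball with $v=1$. It contains $[-\epsilon,0)$, and hence more than $n/2\ge k/2$ class 2 observations. The conclusion of Lemma 7(a) still holds for it.

*Step 3: with probability $1-o(1)$, the threshold rule stops by time $M$ for every positive threshold.*

If no distinct point is lost at iteration $t$, then $W_{t+1}=W_t$. So for any $t_0$, the rule stops by time $t_0+K_{1,t_0}+K_{2,t_0}+1$. For $t_0=\lceil\sqrt n\,\rceil$, this time has mean $O(\sqrt n)$ by (A.7), and Markov's inequality applies.

*Step 4: the vote.*

Call a run good if the events of Steps 1–3 all occur. For large $n$, uniformly in $x$ and $x'$, a run is good with probability at least $3/4$. By Markov's inequality, more than half of the $B$ runs are good with probability at least $1/2$. Suppose that they are.

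With a common $T$, the ensemble assigns label 1 to $x$ if $k+T\le2M$, and label 2 to $x'$ otherwise. With the threshold rule, it assigns label 1 to $x$ if $k\le M$, and label 2 to $x'$ otherwise. These implications hold simultaneously for all tuning values. Therefore, however those values are selected,
$$\mathrm{pr}\{C_n^{DA}(x)=1\}+\mathrm{pr}\{C_n^{DA}(x')=2\}\ge\tfrac12\qquad(x\in I,\ x'\in I').$$
It follows that either the first probability is at least $1/4$ throughout $I$, or the second is at least $1/4$ throughout $I'$. Under the restrictions of part (b), the first is at least $1/2$ throughout $I$.

Finally,
$$\mathcal E=\int|qf_1(x)-(1-q)f_2(x)|\;\mathrm{pr}\{C_n^{DA}(x)\ne C^{Bayes}(x)\}\,dx .$$
For $q\le L^{-5}$ and large $n$, we have $(1-q)f_2-qf_1\ge2\epsilon x^4$ on $I$, and the integral of this bound is at least $cL^{-10}$. For $q=L^{-5}$, we have $qf_1-(1-q)f_2\ge2qx^2$ on $I'$, and the integral of this bound is at least $cL^{-17}$. Both parts follow. ∎

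## References

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483, 1954.

A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39:1–38, 1977.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

P. Donnelly and T. G. Kurtz. Particle representations for measure-valued population models. *Annals of Probability*, 27:166–205, 1999.

S. Garg, Y. Wu, S. Balakrishnan, and Z. C. Lipton. A unified view of label shift estimation. *Advances in Neural Information Processing Systems*, 33, 2020.

P. Hall, B. U. Park, and R. J. Samworth. Choice of neighbor order in nearest-neighbor classification. *Annals of Statistics*, 36:2135–2152, 2008.

S. Karlin and J. McGregor. Direct product branching processes and related Markov chains. *Proceedings of the National Academy of Sciences*, 51:598–602, 1964.

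G. Kersting. A unifying approach to branching processes in a varying environment. *Journal of Applied Probability*, 57:196–220, 2020.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Z. C. Lipton, Y.-X. Wang, and A. J. Smola. Detecting and correcting for label shift with black box predictors. *Proceedings of the 35th International Conference on Machine Learning*, 2018.

M. Liu and D. B. Dunson. Domain adaptive bootstrap aggregating. arXiv:2001.03988, 2020.

S. Maity, Y. Sun, and M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *Journal of Machine Learning Research*, 23, 2022.

M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 14:21–41, 2002.

A. T. Suresh, A. Thangaraj, and A. N. K. Khandavally. Rate of model collapse in recursive training. arXiv:2412.17646, 2024.

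S. Wright. Size of population and breeding structure in relation to evolution. *Science*, 87:430–431, 1938.
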